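\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage{hyperref}

\newcommand{\negl}{\mathsf{negl}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\task}{\mathbb{L}}
\newcommand{\Ldata}{\mathbb{L}^{\mathsf{level}}}
\newcommand{\Ltime}{\mathbb{L}^{\mathsf{table}}}
\newcommand{\Btr}{B_{\mathsf{Train}}}
\newcommand{\Binf}{B_{\mathsf{Inference}}}
\newcommand{\TA}{\mathsf{TA}}
\newcommand{\AD}{\mathsf{AD}}
\newcommand{\AAD}{\mathsf{AAD}}
\newcommand{\priv}{\mathsf{priv}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\bits}{\{0,1\}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
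\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),leftmargin=2em,topsep=2pt,itemsep=2pt}

\title{Does Separating Active from Static Adversarial Defenses\\ Require Cryptography?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gluch, Goldwasser and Struss proved that, on some generative tasks, a defender that keeps computing after it receives a question achieves robustness that no published model achieves. Their proofs use identity-based fully homomorphic encryption, incrementally verifiable computation, non-parallelizing languages, signatures and zero-knowledge SNARKs.

We give short proofs of their running-time separation, their sample-complexity separation, and their corollary that a task can admit neither a transferable attack nor an adversarial defense. We keep their definitions, match or improve every stated parameter, and make no computational assumption. The proofs consist of one variance computation, Hoeffding's inequality, and a symmetry between two runs of the same model.
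\end{abstract}

\section{Introduction}

Reasoning models often become harder to attack when they may compute for longer on each query \citep{zaremba}. \citet{ggs}, whom we call GGS, turned this observation into a theorem. They compare an Adversarial Defense (AD), which must answer with the model it has published, to an Active Adversarial Defense (AAD), which answers with a separate inference procedure. Their main theorem gives a task on which, at matching budgets for circuit size, an AAD exists and an AD does not. It follows that this task has no Transferable Attack (TA) either. A companion theorem proves the separation for sample complexity.

The tasks of GGS are built from a ladder of certified difficulty levels, which the attacker climbs by running the model repeatedly under homomorphic encryption. GGS note that they did not try to minimize their assumptions. We ask how much of the construction is needed.

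\medskip
\emph{Question 1. Can active and static defenses be separated by an elementary argument?}
\medskip

They can. Both separations hold unconditionally, and the attackers that witness them run the model at most once.

\subsection{Model and Definitions}

A learning task draws a secret pair $(\dist,h)$. The distribution $\dist$ produces natural questions with labels, and $h$ decides which answers are valid. The defender learns from samples and publishes a model $f$ and a rule $R$ for flagging questions. The attacker, who also has samples, then picks a question $x$. It wins if the answer is often invalid although $R$ flags $x$ about as often as it flags a natural question. An AD answers with $f(x)$. An AAD may use private state, further computation and further samples. A TA is one attacker that wins against all small defenders without seeing a model. Section~\ref{sec:prelim} has the formal definitions.

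\subsection{Our Results}

\paragraph{Generation: Unconditional Separations.}
Our main result is the running-time separation. Here $S$ and $K$ are polynomially bounded in the size parameter $n$.

\begin{theorem}[Running-Time Separation, informal version of Theorem~\ref{thm:time}]\label{thm:time-informal}
For every $S\ge 4n^2$ there is a generative task with the following properties.
\begin{enumerate}
\item An AAD with training size $O(n)$ and inference size $O(n^2\sqrt S)$ withstands every attacker.
\item Every AD of size $S$ whose model has evaluation size $S_E\le\sqrt S$ is broken by the attacker that sends a uniformly random question.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sample-Complexity Separation, informal version of Theorem~\ref{thm:data}]\label{thm:data-informal}
There is one generative task with the following properties for all $K\ge n$.
\begin{enumerate}
\item An AAD with $K$ samples withstands every attacker with $K/4$ samples.
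\item Every AD with $K$ samples is broken using one sample and one call to its model.
\end{enumerate}
\end{theorem}

Table~\ref{tab:compare} compares these statements with the original ones.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Separation & & GGS & This paper\\
\midrule
Running time & Assumptions & IB-FHE, IVC, NPL & none\\
 & Inference size & $\poly(n)\,S^{1/(2\eta)}$ & $O(n^2\sqrt S)$\\
 & AAD withstands size & $O(S)$ & any\\
 & Size of attack on an AD & $\poly(n)\,S^{1/(2\eta)}S_E$ & $2n$\\
\addlinespace
Samples & Assumptions & IB-FHE, zk-SNARKs, signatures & none\\
 & Inference samples & $O(\sqrt K)$ & $0$\\
 & Samples of attack on an AD & $O(\sqrt K\log^2 n)$ & $1$\\
\addlinespace
Both & Error forced on an AD & $1/4-\negl(n)$ & $1/2-\negl(n)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Comparing the separations.} IB-FHE is identity-based fully homomorphic encryption, IVC is incrementally verifiable computation, and NPL is a non-parallelizing language with gap $\eta\in(1/2,1)$.}
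\label{tab:compare}
\end{table}

\paragraph{Generation: No Dichotomy.}
The inference phase in Theorem~\ref{thm:time-informal} needs nothing from training. As in GGS, the task therefore admits neither a TA nor an AD (Corollary~\ref{cor:neither}). The dichotomy lemma of GGS for classification is a separate result, which we neither use nor reprove.

\subsection{Discussion and Open Questions}

The two proofs isolate two different advantages of an active defender. For running time, inference may be a larger circuit than the published model. For samples, the defender can keep its best answer private.

The task of Theorem~\ref{thm:time-informal} can be sampled and checked by polynomial-size circuits. The task of Theorem~\ref{thm:data-informal} has an exponentially long secret. The definition of a task permits this, and Appendix~\ref{app:prf} makes the task efficient from one-way functions alone. Our running-time bound charges a model for its gates, including those that read its description, as the definitions of GGS do. Appendix~\ref{app:depth} gives a variant that charges only for depth and assumes only an NPL. Neither appendix is needed for the theorems.

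Like the corollary of GGS, ours restricts the evaluation size of the published model. Under that restriction it holds at every polynomial resource gap. Without it our task has an AD, so we do not settle the following form of their first open question.

\medskip
\emph{Open Question 1. If the published model may be as large as the defender, does every learnable generative task admit a TA or an AD at some polynomial resource gap?}

\subsection{Related Work}

\paragraph{Attacks and Defenses as Protocols.}
The definitions and the statements we reprove are due to GGS, who build on \citet{gtnp}. We know of no other proof of these statements. We take three ideas from GGS: validity can depend on a hidden part of the question, a valid answer can be required to exceed a hidden level, and the attacker can turn an answer of the model into a question. Hidden triggers also underlie the backdoors of \citet{gkvz}. We hide data with the textbook encryption $d\mapsto(u,H(u)\oplus d)$, using limited independence in the manner of \citet{wc}.

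\paragraph{Robustness and Model Size.}
The closest precursor of our running-time task is Construction~2 of \citet{nakkiran}. There natural inputs offer a shortcut, and once the attacker removes it the classifier must compute a random function. \citet{garg} also bound the size of robust models through the incompressibility of a random secret. Both works concern classification under bounded perturbations. We apply the same principle to questions that even a defender who has learned the whole random function cannot flag. The counting step goes back to \citet{shannon}.

\paragraph{Certifying Many Samples.}
A few rare elements of a set are evidence that the set is large \citep{fm,gs}. \citet{ghm} authenticate such elements to obtain proof sketches, and \citet{alba} study approximate lower bound arguments in general. The levels in our sample-complexity task are a simple sketch of this kind. They take the place of the SNARK.

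\section{Technical Overview}

\subsection{Hiding Data in a Question}

In both tasks a question is a pair $(u,v)$, and the natural questions are the pairs $(u,H(u))$ for a secret function $H$. We call $v\oplus H(u)$ the \emph{offset} of the question. Anyone holding a sample can choose the offset, by adding it to the second component. A defender has seen $H$ at only a few points, so a fresh question looks uniform to it whatever the offset is. Hence the rule cannot flag an attack, and the model cannot adapt its answer to the offset.

The inference phase of GGS has to compute on the hidden data, which is why they need homomorphic encryption. In our tasks the inference phase produces an answer that is valid without knowing the offset.

\subsection{A Generative Task from a Random Table}

Each question points to an entry of a random table with about $\sqrt S$ entries. That entry is always a valid answer. On natural questions every other entry is valid too, so a constant model is correct. The active defender draws samples until it has seen the entry in question. A published model is too small to store the table, so it fails on uniform questions, almost none of which are natural.

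\subsection{A Generative Task from Beating One's Own Answer}

Strings have levels, and reaching a higher level takes more samples. An answer is valid if its level exceeds that of the offset. The attacker runs the model once and uses the output as the offset. The model must now beat an independent copy of its own answer, which by symmetry it does at most half of the time. The active defender publishes an ordinary label and keeps its best string private. No ladder is needed, because a model that cannot react to the hidden level cannot reveal its strength gradually.

\section{Preliminaries and Definitions}\label{sec:prelim}

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, and $x\gets\X$ for a uniform draw from a finite set. Parameters are functions of $n$. All constructions and estimates are for sufficiently large $n$. A property holds \emph{with frequency $\varphi$} if the set of $n$ at which it holds has upper density at least $\varphi$, so finitely many $n$ never matter.

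A random function is \emph{$k$-wise independent} if its values at any $k$ distinct points are independent and uniform. By interpolation, a uniformly random polynomial of degree less than $k$ over a finite field has this property. We use the inequality of \citet{hoeffding}: the average of $N$ independent $[0,1]$-valued variables exceeds its mean by $\gamma$ or more with probability at most $e^{-2\gamma^2N}$, and likewise for falling below it.

\subsection{Learning Tasks, Circuits, and Representations}

The remaining definitions are those of GGS at batch size $1$, the case in which their theorems are stated.

A \emph{learning task} $\task$ specifies, for each $n$, a distribution over \emph{instances} $(\dist,h)$. Here $\dist$ is a distribution on $\X\times\Y$ with marginal $\dist_\X$, and $h:\X\times\Y\to\bits$ is $0$ exactly when the answer is valid. A \emph{model} is a possibly randomized map $f:\X\to\Y$, with error $\operatorname{err}(f)=\Pr_{x\gets\dist_\X}[h(x,f(x))=1]$.

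Parties are non-uniform circuits that read random bits and independent samples from $\dist$. Size counts all gates, including one input gate for each bit read. In particular, a party of size $S$ uses at most $S$ samples. A model is sent as a string $z_f$. Its class comes with an \emph{evaluation circuit}, fixed for each $n$ independently of the instance, that computes $f(x)$ from $z_f$, $x$ and random bits. The size $S_E$ of this circuit is the \emph{evaluation size}. Evaluating the model and the rule counts towards the size of the defender. Sizes are upper bounds, and $\infty$ means no bound.

\subsection{Transferable Attacks and (Active) Adversarial Defenses}

First an instance is drawn. The defender trains, publishes descriptions $z_f,z_R$ of a model and a rule, and keeps a string $\priv$. The rule is a deterministic map $R(\priv,\cdot):\X\to\bits$. The attacker replies with $x_A\gets A(z_f,z_R)$, and the defender gives an answer $y$. Put
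\[
\Err=\Pr[h(x_A,y)=1],\qquad
\Gap=\E\,\Big|\Pr_{x_A}[R(\priv,x_A)=1]-\Pr_{x\gets\dist_\X}[R(\priv,x)=1]\Big|.
\]
The probability in $\Err$ is over the whole experiment. The outer expectation in $\Gap$ is over the instance and the training, which are fixed inside the absolute value.

\begin{definition}[Adversarial Defense]
Let $B$ have size $S_B$ and answer with $y=f(x_A)$. Then $B\in_\varphi\AD(\task,1,S_A,S_B,\varepsilon,\delta,c,s)$ if the following hold with frequency $\varphi$. First, $\Pr[\operatorname{err}(f)<\varepsilon]\ge1-\delta$ (\textbf{Correctness}). Second, each attacker of size $S_A$ has $\Err<s$ (\textbf{Robustness}) or $\Gap\ge c$ (\textbf{Distinguishability}).
\end{definition}

\begin{definition}[Active Adversarial Defense]
Let $\Btr$ of size $S_1$ do the training, and let $\Binf$ of size $S_2$ compute $y$ from $\priv$, $x_A$ and its own samples. Then $(\Btr,\Binf)\in_\varphi\AAD(\task,1,S_A,S_1,S_2,\varepsilon,\delta,c,s)$ if, with frequency $\varphi$, the two conditions above hold and $\Binf$ answers a question $x\gets\dist_\X$ validly with probability at least $1-\delta$ (\textbf{Completeness}).
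\end{definition}

\begin{definition}[Transferable Attack]
Let $A$ of size $S_A$ produce $x_A$ without receiving a message. Then $A\in_\varphi\TA(\task,1,S_A,S_B,c,s)$ if, with frequency $\varphi$, each circuit of size $S_B$ that maps a question to an answer and a flag errs on $x_A$ with probability at least $c$ (\textbf{Transferability}), and its probabilities of flagging $x_A$ and $x\gets\dist_\X$ differ by less than $s$ (\textbf{Indistinguishability}).
\end{definition}

\section{Generation: Active Defenses Are Stronger Without Assumptions}

Call a task \emph{masked} if it has the following form. Its questions are $\X=\bits^\lambda\times\bits^w$. An instance is given by a random function $H:\bits^\lambda\to\bits^w$ and an independent secret $\sigma$. A sample is a question $(u,H(u))$ with $u$ uniform, together with a label computed from $u$, $\sigma$ and fresh coins. Both of our tasks are masked, and the two proofs share only the next lemma.

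\begin{lemma}[Masking Lemma]\label{lem:mask}
In a masked task, let training use $K$ samples and let $H$ be $(K+2)$-wise independent. Let $W$ consist of $\sigma$ and the samples and coins of training. Let a distribution $\mu$ on $\bits^w$ and a function $\psi:\X\times\bits^w\to[0,1]$ be determined by $W$. Then, with $u\gets\bits^\lambda$, $x\gets\X$ and $d\gets\mu$ drawn independently,
\[
\E_{W,H}\,\Big|\,\E_{u,d}\,\psi\big((u,H(u)\oplus d),d\big)-\E_{x,d}\,\psi(x,d)\Big|
\;\le\;\Delta:=K2^{-\lambda}+2^{-\lambda/2}.
\]
\end{lemma}

\begin{proof}
Condition on $W$. This fixes $H$ at no more than $K$ points, chosen independently of $H$. At the other, \emph{unseen}, points the values of $H$ remain uniform and pairwise independent. The difference in the statement is $2^{-\lambda}\sum_u Z_u$, where, for uniform $v$,
\[
Z_u=\E_d\,\psi\big((u,H(u)\oplus d),d\big)-\E_{v,d}\,\psi\big((u,v),d\big)\in[-1,1].
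\]
For unseen $u$, the variable $Z_u$ depends only on $H(u)$. It has mean zero, because $H(u)\oplus d$ is uniform for each $d$. The sum over unseen $u$ thus has second moment at most $2^\lambda$, and hence expected absolute value at most $2^{\lambda/2}$. The remaining terms contribute at most $K$.
\end{proof}

Since $W$ determines $f$ and $R(\priv,\cdot)$, both $\mu$ and $\psi$ may depend on them.

\subsection{Separation in Sample Complexity}

\subsubsection{\texorpdfstring{The Learning Task $\Ldata$}{The Level Task}}

Let $\lambda=n$, $w=n(2n+1)$ and $\Y=\bits^w$. Let $H$ be a uniformly random function, and let the secret be an independent uniformly random function $G:[n]\times[2^n]\to\bits^n$.

Read a string $y\in\bits^w$ as $n$ pairs $(a_j,t_j)$, where $a_j$ is an $(n+1)$-bit number and $t_j$ is an $n$-bit tag. Coordinate $j$ has \emph{value} $a_j$ if $a_j\in[2^n]$ and $t_j=G(j,a_j)$, and value $0$ otherwise. The \emph{level} $\lev(y)$ is the $\lceil n/2\rceil$-th largest of the $n$ values.

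The label of a sample is $(a_j,G(j,a_j))_{j\in[n]}$ for fresh independent $a_j\gets[2^n]$. The error oracle is defined by
\[
h\big((u,v),y\big)=0\iff\lev(y)>\lev\big(v\oplus H(u)\big).
\]
A natural question has offset $0^w$, whose level is $0$. Its valid answers are therefore the strings of positive level, and these include all labels.

\subsubsection{\texorpdfstring{The Separation for $\Ldata$}{The Separation for the Level Task}}

\begin{theorem}[Sample-Complexity Separation]\label{thm:data}
For every polynomially bounded $K\ge n$ and every distinguishability parameter $c$, the following hold.
\begin{enumerate}
\item There is a defense that uses $K$ samples in training and none in inference such that, for attackers restricted to $K/4$ samples,
\[
(\Btr,\Binf)\in_1\AAD\big(\Ldata,1,\infty,O(n^2K),O(n^2),\negl(n),\negl(n),c,\negl(n)\big).
\]
\item Every $B$ with at most $K$ samples, of any size $S_B$ and any evaluation size $S_E$, satisfies
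\[
B\notin_\varphi\AD\big(\Ldata,1,S_E+O(n^2),S_B,\varepsilon,\delta,\tfrac1p,\tfrac12-\tfrac1p\big)
\]
for all polynomials $p>2$, all $\varepsilon,\delta$ and all $\varphi>0$. The attacker uses one sample.
\end{enumerate}
\end{theorem}

The theorem of GGS follows. Their item (i) allows $O(\sqrt K)$ inference samples and considers only polynomial-size attackers. Their item (ii) gives the attacker more samples and a larger size, and has $\frac14-\frac1p$ in place of $\frac12-\frac1p$. Each of these changes weakens the statement.

\begin{proof}
\textbf{The Attack.}
Draw $x^\circ\gets\X$ and compute $d\gets f(x^\circ)$. Draw one sample, with question $(u,H(u))$, and send $x_A=(u,H(u)\oplus d)$. This takes $S_E+O(n^2)$ gates.

\paragraph{Analysis of the Attack.}
Let $\mu$ be the distribution of $d$ given $f$. Apply Lemma~\ref{lem:mask} to $\psi(x,d)=R(\priv,x)$, once with $\mu$ and once with the point mass at $0^w$. In expected absolute difference, the flag rates on $x_A$ and on a natural question are each within $\Delta$ of the flag rate on a uniform question. So $\Gap\le2\Delta$.

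The offset of $x_A$ is $d$, so the model errs exactly when $\lev(f(x_A))\le\lev(d)$. Apply the lemma to $\mu$ and $\psi(x,d)=\Pr[\lev(f(x))\le\lev(d)]$, the probability being over the coins of $f$. We get
\[
\Err\ \ge\ \Pr_{x,x^\circ\gets\X}\big[\lev(f(x))\le\lev(f(x^\circ))\big]-\Delta\ \ge\ \tfrac12-\Delta,
\]
because, given $W$, the two levels are independent and identically distributed. As $\Delta$ is negligible, Robustness and Distinguishability both fail for all large $n$. This proves (ii).

\paragraph{The Active Adversarial Defense.}
Training draws $K$ samples. It publishes the rule $R\equiv0$ and the constant model that outputs the first label. It keeps as $\priv$ the string $y^*$ whose $j$-th pair is the one with the largest $a_j$ among the $K$ labels. Inference answers every question with $y^*$. The two phases have sizes $O(n^2K)$ and $O(n^2)$.

\paragraph{Correctness and Completeness.}
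The first label and $y^*$ have positive level, so both are valid for every natural question.

\paragraph{Robustness.}
Call the $\lceil2^n/K\rceil$ largest elements of $[2^n]$ \emph{high}. They form a fraction $\rho\in[1/K,\,1/K+2^{-n}]$ of $[2^n]$. A string has a high level exactly when at least $n/2$ of its values are high. The answer $y^*$ is valid if its level is high and the level of the offset $d$ of $x_A$ is not.

The values of $y^*$ are high independently, each with probability $1-(1-\rho)^K\ge1-1/e>3/5$. By Hoeffding's inequality, $\lev(y^*)$ is high except with probability $e^{-n/50}$.

The attacker sees at most $K/4+1$ labels, namely its own and the published one. Call $j$ \emph{exposed} if one of these labels has a high $a_j$. Coordinates are exposed independently, each with probability at most $(K/4+1)\rho<2/5$. So fewer than $n/2$ are exposed, except with probability $e^{-n/50}$. In that case $\lev(d)$ can be high only if $d$ has a pair $(a,G(j,a))$, with $a$ high, in some unexposed coordinate $j$. Condition on $H$, the published label, and the samples and coins of the attacker. This fixes $d$ and the exposed coordinates, and leaves $G(j,a)$ uniform for every unexposed $j$ and high $a$. Hence $d$ has such a pair with probability at most $n2^{-n}$. Altogether $\Err\le2e^{-n/50}+n2^{-n}$, which proves (i).
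\end{proof}

\subsection{Separation in Running Time}\label{sec:time}

\subsubsection{\texorpdfstring{The Learning Task $\Ltime$}{The Table Task}}

Fix polynomially bounded $S$ and $m\ge2n$. They will bound the size of the defender and the evaluation size of its model. Let $\lambda=w=\lfloor n/2\rfloor$ and $\Y=\bits^\lambda$, and let $N$ be the power of two with $4m\le N<8m$. The \emph{index} $i(x)\in[N]$ of a question $x=(u,v)$ is given by the first $\log_2N$ bits of $u$.

Let $H$ be a uniformly random polynomial of degree at most $S+1$ over $\mathbb F_{2^\lambda}$. The secret is a table of independent uniform strings $T_1,\dots,T_N\in\Y$. The label of a natural question $x$ is $T_{i(x)}$. For $x=(u,v)$, the error oracle is defined by
\[
h(x,y)=0\iff
\begin{cases}
y\in\{T_1,\dots,T_N\} & \text{if } v=H(u),\\
y=T_{i(x)} & \text{if } v\ne H(u).
\end{cases}
\]
An instance is described by polynomially many random bits. Given these bits, polynomial-size circuits sample $\dist$ and compute $h$.

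\subsubsection{\texorpdfstring{The Separation for $\Ltime$}{The Separation for the Table Task}}

\begin{theorem}[Running-Time Separation]\label{thm:time}
For all polynomially bounded $S$ and $m\ge2n$ and every distinguishability parameter $c$, the following hold.
\begin{enumerate}
\item There is a defense, whose published model has evaluation size $2n$, such that
\[
(\Btr,\Binf)\in_1\AAD\big(\Ltime,1,\infty,O(n),O(n^2m),2^{-n},2^{-n},c,2^{-n}\big).
\]
\item Every $B$ of size $S$ whose model class has evaluation size at most $m$ satisfies
\[
B\notin_\varphi\AD\big(\Ltime,1,2n,S,\varepsilon,\delta,\tfrac1p,\tfrac12-\tfrac1p\big)
\]
for all polynomials $p>2$, all $\varepsilon,\delta$ and all $\varphi>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The Attack.}
Send $x_A\gets\X$. This copies $2\lambda\le n$ random bits to the output.

\paragraph{Analysis of the Attack.}
The defender uses at most $S$ samples, and $H$ is $(S+2)$-wise independent. Lemma~\ref{lem:mask}, with $\psi(x,d)=R(\priv,x)$ and the point mass at $0^w$, gives $\Gap\le S2^{-\lambda}+2^{-\lambda/2}$.

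For a fixed, possibly randomized, model $f$, let
\[
\alpha(f)=\Pr_{x\gets\X}\big[f(x)=T_{i(x)}\big]=\frac1N\sum_{i\in[N]}\Pr_{x\gets\X}\big[f(x)=T_i\bigm| i(x)=i\big].
\]
The $i$-th summand depends only on $T_i$ and has mean $2^{-\lambda}$. By Hoeffding's inequality, $\alpha(f)\ge\frac12+2^{-\lambda}$ with probability at most $e^{-N/2}\le e^{-2m}$ over the table. The evaluation circuit reads at most $m$ bits of $z_f$, so the class contains at most $2^m$ distinct models. Except with probability $2^me^{-2m}\le e^{-m}$, all of them have $\alpha(f)<\frac12+2^{-\lambda}$, including the one that $B$ publishes. The question $x_A$ is natural with probability $2^{-\lambda}$, and otherwise its only valid answer is $T_{i(x_A)}$. Hence
\[
\Err\ge\tfrac12-2\cdot2^{-\lambda}-e^{-m}.
\]
So Robustness and Distinguishability both fail for all large $n$. This proves (ii).

\paragraph{The Active Adversarial Defense.}
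Training draws one sample and publishes the constant model that outputs its label, together with the rule $R\equiv0$. The string $\priv$ is empty. On a question $x$, inference draws $nN$ samples and outputs the bitwise OR of the labels of those whose index is $i(x)$.

\paragraph{Correctness, Completeness and Robustness.}
The published constant is a table entry, so $\operatorname{err}(f)=0$. Now fix any instance and any question $x$. The samples of the inference phase have independent uniform indices, so all of them miss $i(x)$ with probability $(1-1/N)^{nN}\le e^{-n}<2^{-n}$. Otherwise the output is $T_{i(x)}$, which is valid whether or not $x$ is natural.

\paragraph{Efficiency.}
Training has size $O(n)$. A constant model is evaluated with at most $3\lambda$ input gates and $\lambda$ output gates, and $4\lambda\le2n$. Inference spends $O(n)$ gates on each of its $nN$ samples, so its size is $O(n^2m)$. This proves (i).
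\end{proof}

We now recover the statement of GGS. Their constant $\eta$ and their polynomial $g\ge n$ come from the assumed primitives. Here both are arbitrary.

\begin{corollary}[The Parameters of GGS]\label{cor:ggs}
Let $\eta\in(\frac12,1)$, let $g\ge n$ be a polynomial, and let $S\ge4ng$ be polynomially bounded. There is a task $\task$ such that the following hold for every $c$, every constant $a>0$ and every $S_E$ with $2g\le S_E\le S^{1-1/(2\eta)}/(g\log^2n)$.
\begin{enumerate}
\item Some defense whose model class has evaluation size $S_E$ satisfies
\[
(\Btr,\Binf)\in_1\AAD\big(\task,1,aS,S,\poly(n)\,S^{1/(2\eta)},\negl(n),\negl(n),c,\negl(n)\big).
\]
\item Every $B$ of size $S$ whose model class has evaluation size $S_E$ satisfies
\[
B\notin_\varphi\AD\big(\task,1,\poly(n)\,S^{1/(2\eta)}S_E,S,\varepsilon,\delta,\tfrac1p,\tfrac14-\tfrac1p\big)
\]
for all polynomials $p>4$, all $\varepsilon,\delta$ and all $\varphi>0$.
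\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:time} with $m=\lfloor\sqrt S\rfloor$. Since $S\ge4n^2$, we have $m\ge2n$, and training fits in size $S$. Since $1-\frac1{2\eta}<\frac12<\frac1{2\eta}$, we have $2n\le S_E\le m\le S^{1/(2\eta)}$. Finally, allowing larger attackers and lowering the robustness parameter only make an AD harder to achieve.
\end{proof}

\begin{remark}
Sample access during inference is not needed for Corollary~\ref{cor:ggs}. The $nN$ samples do not depend on the question, so training can draw them, separately from the published one, and pass them on in $\priv$. This costs $O(n^2\sqrt S)\le S$ gates, because the range of $S_E$ is nonempty only if $\sqrt S\ge2n^2\log^2n$.
\end{remark}

\section{Generation: A Task with No Transferable Attack and No Adversarial Defense}

The circuit $\Binf$ of Theorem~\ref{thm:time} receives nothing from training, so it qualifies as a defender in the definition of a TA. It errs with probability less than $2^{-n}$ on every question. Transferability with parameter $1/p$ therefore fails for every attacker and all large $n$. Together with Theorem~\ref{thm:time}(ii), this gives the following.

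\begin{corollary}[No Transferable Attack and No Adversarial Defense]\label{cor:neither}
Let $S$ and $m\ge2n$ be polynomially bounded. For all $s,\varepsilon,\delta$ and all $\varphi>0$, the following hold.
\begin{enumerate}
\item Every $A$, of any size $S_A$, satisfies $A\notin_\varphi\TA(\Ltime,1,S_A,O(n^2m),\frac1p,s)$ for all polynomials $p>1$.
\item Every $B$ of size $S$ with evaluation size at most $m$ satisfies $B\notin_\varphi\AD(\Ltime,1,2n,S,\varepsilon,\delta,\frac1p,\frac12-\frac1p)$ for all polynomials $p>2$.
\end{enumerate}
\end{corollary}

The choice $m=\lfloor\sqrt S\rfloor$ yields the corresponding corollary of GGS, by the inequalities in the proof of Corollary~\ref{cor:ggs}. With $m=2n$ the opponents have size $O(n^3)$, however large the polynomial $S$ is.

\section*{AI Disclosure}
The constructions, proofs and text of this paper were produced by an AI system. The ideas taken from earlier work are credited under Related Work.

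\begin{thebibliography}{99}\small

\bibitem[Bitansky et~al.(2016)]{tlp}
N.~Bitansky, S.~Goldwasser, A.~Jain, O.~Paneth, V.~Vaikuntanathan and B.~Waters.
Time-lock puzzles from randomized encodings. \emph{ITCS}, 2016.

\bibitem[Chaidos et~al.(2024)]{alba}
P.~Chaidos, A.~Kiayias, L.~Reyzin and A.~Zinovyev.
Approximate lower bound arguments. \emph{EUROCRYPT}, 2024. IACR ePrint 2023/1655.

\bibitem[Flajolet and Martin(1985)]{fm}
P.~Flajolet and G.~N. Martin.
Probabilistic counting algorithms for data base applications. \emph{J. Comput. Syst. Sci.}, 31(2), 1985.

\bibitem[Garg et~al.(2022)]{garg}
S.~Garg, S.~Jha, S.~Mahloujifar, M.~Mahmoody and M.~Wang.
Overparameterization from computational constraints. arXiv:2208.12926, 2022.

\bibitem[Garofalakis et~al.(2006)]{ghm}
M.~Garofalakis, J.~M. Hellerstein and P.~Maniatis.
Proof sketches: Verifiable multi-party aggregation. Technical Report UCB/EECS-2006-20, 2006.

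\bibitem[Gluch et~al.(2025a)]{ggs}
G.~Gluch, S.~Goldwasser and A.~Struss.
Does more compute make every adversarial attack transferable? arXiv:2504.20310, first posted 2025.

\bibitem[Gluch et~al.(2025b)]{gtnp}
G.~Gluch, B.~Turan, S.~G. Nagarajan and S.~Pokutta.
The good, the bad and the ugly: Meta-analysis of watermarks, transferable attacks and adversarial defenses. \emph{NeurIPS}, 2025. arXiv:2410.08864.

\bibitem[Goldreich et~al.(1986)]{ggm}
O.~Goldreich, S.~Goldwasser and S.~Micali.
How to construct random functions. \emph{J. ACM}, 33(4), 1986.

\bibitem[Goldwasser et~al.(2022)]{gkvz}
S.~Goldwasser, M.~P. Kim, V.~Vaikuntanathan and O.~Zamir.
Planting undetectable backdoors in machine learning models. \emph{FOCS}, 2022.

\bibitem[Goldwasser and Sipser(1986)]{gs}
S.~Goldwasser and M.~Sipser.
Private coins versus public coins in interactive proof systems. \emph{STOC}, 1986.

\bibitem[H{\aa}stad et~al.(1999)]{hill}
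J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin and M.~Luby.
A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 28(4), 1999.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58(301), 1963.

\bibitem[Nakkiran(2019)]{nakkiran}
P.~Nakkiran.
Adversarial robustness may be at odds with simplicity. arXiv:1901.00532, 2019.

\bibitem[Shannon(1949)]{shannon}
C.~E. Shannon.
The synthesis of two-terminal switching circuits. \emph{Bell Syst. Tech. J.}, 28(1), 1949.

\bibitem[Wegman and Carter(1981)]{wc}
M.~N. Wegman and J.~L. Carter.
New hash functions and their use in authentication and set equality. \emph{J. Comput. Syst. Sci.}, 22(3), 1981.

\bibitem[Zaremba et~al.(2025)]{zaremba}
W.~Zaremba, E.~Nitishinskaya, B.~Barak et~al.
Trading inference-time compute for adversarial robustness. arXiv:2501.18841, 2025.

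\end{thebibliography}

\appendix

\section{An Efficient Level Task from One-Way Functions}\label{app:prf}

If there are one-way functions secure against polynomial-size circuits, then there are keyed polynomial-time functions that no polynomial-size oracle circuit distinguishes from random functions with non-negligible advantage \citep{ggm,hill}. Use two of them, with independent keys, as $G$ and $H$ in $\Ldata$. The task can then be sampled and checked in polynomial time, and it still does not depend on $K$. We verify that Theorem~\ref{thm:data} remains true for parties of polynomial size, which is the setting of GGS.

Correctness and Completeness hold for every choice of $G$ and $H$. In both items, $\Err$ is the acceptance probability of a polynomial-size circuit with oracle access to $G$ and $H$ that runs the protocol and evaluates $h$. So it changes negligibly. In item (i), apply this to the best attacker of the given size at each $n$ to get one negligible bound for all of them.

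For item (ii), write $\Gap=\E|\Gamma|$, where $\Gamma\in[-1,1]$ is the difference of the two flag rates. After a single training run, independently draw two attack questions $x_A,x_A'$ and two natural questions $x,x'$. Then
\[
\E[\Gamma^2]=\E\Big[\big(R(\priv,x_A)-R(\priv,x)\big)\big(R(\priv,x_A')-R(\priv,x')\big)\Big].
\]
The right side is the mean of a $\{-1,0,1\}$-valued output of a polynomial-size oracle circuit, so it too changes negligibly. For random functions $\E[\Gamma^2]\le\E|\Gamma|\le2\Delta$. For pseudorandom functions, therefore, $\Gap\le\sqrt{\E[\Gamma^2]}=\negl(n)$.

\section{A Variant for Models of Bounded Depth}\label{app:depth}

Assume an average-case NPL with gap $\eta$ \citep{tlp}, as GGS do. For a polynomially bounded difficulty $\tau\ge n$, it provides efficiently samplable strings $\chi\in\bits^n$ and a bit $M(\chi)$ computable in size $\tau\cdot\poly(n)$. Polynomial-size circuits of depth $\tau^\eta$ predict this bit with probability at most $\frac12+\negl(n)$.

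Let $S\ge4n^2$ be polynomially bounded, let $\tau=\lceil S^{1/(2\eta)}\rceil$, and take $H$ as in Section~\ref{sec:time}. A natural question is $(u,H(u),\chi)$ for a fresh $\chi$, and its label is $M(\chi)$. A bit $y$ is valid for $(u,v,\chi)$ if $v=H(u)$ or $y=M(\chi)$.

The active defender publishes a constant model and the rule $R\equiv0$, and answers with $M(\chi)$. It never errs, uses no samples, and has inference size $\poly(n)\,S^{1/(2\eta)}$.

Consider an AD of size $S$ whose evaluation circuit has depth at most $\sqrt S\le\tau^\eta$. The attacker takes $\chi$ from one sample and draws $(u,v)$ uniformly. To apply Lemma~\ref{lem:mask}, regard $\chi$ as part of the label, and take $\psi((u,v),d)=\Pr_\chi[R(\priv,(u,v,\chi))=1]$ and the point mass at $0^w$. This shows that $\Gap$ is negligible. The attacker's $\chi$ is independent of $z_f$, of $(u,v)$ and of the coins of $f$. Fixing these to their best values turns the evaluation circuit into a predictor for $M(\chi)$ of depth at most $\tau^\eta$. Since $v=H(u)$ with probability $2^{-\lambda}$, we get $\Err\ge\frac12-\negl(n)$. Thus the separation holds even if the model may have size up to $S$, as long as its depth is at most $\sqrt S$.

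\end{document}
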